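# Law-preserving reductions under latent sequential ignorability for treatment histories of any length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Later treatment decisions may depend on unrecorded traits that also govern how a person responds to treatment. Latent sequential ignorability represents these traits by principal strata. For two periods and a binary response, Ohnishi (2026) showed that latent assignment can be moved to one of two endpoints without changing the observed or population outcome distributions. Longer histories and restrictions linking response cells were left open. We treat both problems. For any number of binary treatments, consider $K$ types that share their potential responses under one initial treatment, and fix their average treatment probabilities. The outcome distributions of $m$ regimes can be preserved while assignment moves to a face of its feasible polytope of dimension at most $(m-1)(K-1)$. This horizon-free bound is optimal for every $m$ and $K$. One regime requires only explicit threshold assignments, and binary outcomes require dimension at most $m-1$. For two periods, we characterize the closed restrictions across cells that permit endpoint reduction. Under a linear restriction, exactly one endpoint can be guaranteed in each linked group of cells.

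## 1 Introduction

Many courses of treatment involve a long series of decisions. A patient randomized to a drug decides each month whether to continue it, and the same unrecorded tolerance may shape all these decisions and the final outcome. Adjustment for the recorded history (Robins, 1986) can then fail. The number of unknown treatment probabilities also grows exponentially with the number of periods.

Latent sequential ignorability (LSI) attributes such confounding to the principal stratum formed by the potential intermediate responses (Frangakis and Rubin, 2002; Ricciardi et al., 2020). Ohnishi (2026) derives sharp bounds under LSI for two periods and a binary response. The main result of that paper, its Theorem 2, moves the latent treatment probability in each response cell to an endpoint of its feasible interval. Shrinking the two latent outcome laws toward their average keeps the observed and population laws unchanged. The paper asks whether this reduction survives longer histories, and which restrictions linking different cells permit it.

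We allow any number of binary treatments and any finite responses. Our main result, Theorem 1, replaces the two endpoints by faces of dimension at most $(m-1)(K-1)$, where $m$ counts the regimes of interest and $K$ counts the types in a response block. It contains the two-period theorem as a special case. Theorem 2 shows that no smaller horizon-free dimension works. For one regime, the reduction gives a finite formula for sharp bounds at any horizon when blocks are observed. When blocks are latent, their average treatment probabilities must also be optimized, and Proposition 1 reduces that search for binary outcomes. Theorem 3 answers the question about linked cells with a necessary and sufficient condition. We study identification only.

The contraction of Ohnishi (2026) is the closest earlier result, and parts (b) and (c) of Theorem 1 reuse it. For a single treatment, Zhang (2024) obtains tight bounds when a discrete confounder has a known marginal law, and Jun and Zincenko (2026) study finitely many types through identifiable mixtures. For several periods, Tan (2025) obtains sharp bounds through nested thresholds under density-ratio restrictions, and Alvarez and Ferrando (2026) bound regime values when confounders do not persist. Neither longitudinal model fixes the prevalence of a persistent type. Our tools include trimming (Lee, 2009; Dorn and Guo, 2023), comparison of experiments (Blackwell, 1953), the greedy construction of Edmonds (1970) and positive weighting of linear objectives (Isermann, 1974). The new step is the count of ties in Lemma 3.

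## 2 Longer histories and response blocks

### 2.1 Data, regimes and estimands

The data are $(X,Z_1,S_1,\ldots,S_{T-1},Z_T,Y)$ with $T\ge2$. Covariates lie in a standard Borel space, treatments $Z_t$ are binary and $Y$ is real. Each response $S_t$ takes finitely many values and may be constant. Potential outcomes are $Y(j,a)$, where $j$ is the initial treatment and $a\in\{0,1\}^{T-1}$ is the *sequence* of later treatments.

Let $R_j$ collect all potential responses $S_t(j,z_2,\ldots,z_t)$ under initial treatment $j$. The response profile is $U=(R_0,R_1)$. A regime $d$ chooses each treatment as a measurable function of $X$ and the past responses. Our targets are the laws of $Y(d)$ for finitely many regimes.

### 2.2 Assumptions on assignment

Fix $0<\epsilon<1/2$. The following conditions extend those of Ohnishi (2026) to $T$ periods.

**Assumption 1 (Consistency).** Recorded responses and outcomes equal their potential values under the treatments received.

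**Assumption 2 (LSI).** Given $X$, $Z_1$ is independent of $(U,Y(\cdot))$. For $t\ge2$, $Z_t$ is independent of $Y(\cdot)$ given $(X,U,Z_1,\ldots,Z_{t-1})$.

**Assumption 3 (Positivity).** Each $\Pr(Z_t=1\mid X,U,Z_1,\ldots,Z_{t-1})$ lies in $[\epsilon,1-\epsilon]$.

**Assumption 4 (Coupling).** The scores $e_u(X)=\Pr(U=u\mid X)$ are specified.

A *compatible model* satisfies these assumptions and induces the observed law. We suppose that one exists.

### 2.3 Blocks and types

At a fixed covariate value, a *block* is an initial treatment $j$ together with a value of $R_j$ having positive probability. Its *types* $v=1,\ldots,K$ are the values of $R_{1-j}$ with positive conditional probabilities $w_v$. For $T=2$, blocks are the response cells $(Z_1,S_1)=(j,s)$.

A *node* $n$ is a binary string of length at most $T-1$. Strings shorter than $T-1$ are decision nodes, with children $n0$ and $n1$. Let $x_v(n)$ be the probability that the later treatments of type $v$ begin with $n$, given $Z_1=j$, and put $q(n)=\sum_vw_vx_v(n)$. Let $G_{av}$ be the law of $Y(j,a)$ in type $v$, and let $F_a$ be the outcome law among members of the block who receive $(j,a)$. Under LSI,

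$$
q(a)F_a=\sum_vw_vx_v(a)G_{av}. \tag{1}
$$

The population block law is $\overline G_a=\sum_vw_vG_{av}$. A regime starting with $j$ prescribes a single sequence in the block, so its outcome law is an average of these block laws. Thus $m$ regimes involve at most $m$ sequences in each block.

We say that blocks are *observed* if potential responses depend only on the initial treatment. This holds when $T=2$, and when one response is followed by several treatments. Then $q$ and $F_a$ are identified. Theorem 1 holds them fixed whether or not they are identified.

## 3 Compatible population laws

### 3.1 The assignment polytope

Path probabilities make the constraints on assignment linear, as in the sequence form of a game (von Stengel, 1996). The feasible assignments in a block form the polytope $\mathcal H$ of arrays $y$ satisfying

$$
y_v(\varnothing)=1,\qquad y_v(n0)+y_v(n1)=y_v(n),\qquad y_v(n0),\,y_v(n1)\ge\epsilon y_v(n) \tag{2}
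$$

at decision nodes, and $\sum_vw_vy_v(n)=q(n)$ at all nodes. For $T=K=2$, it is an interval.

**Lemma 1 (Completion).** *Start from a compatible model. In every block, choose measurably an assignment in $\mathcal H$ and outcome laws satisfying (1) with the original $q$ and $F_a$. One compatible model realizes all these choices.*

The proof is in Section S1.

Write $\dim(y)$ for the dimension of the smallest face of $\mathcal H$ containing $y$. Call type $v$ *free* at $n$ if $\epsilon<y_v(n1)/y_v(n)<1-\epsilon$, and let $i_n$ count the free types. Then

$$
\dim(y)\le\sum_n(i_n-1)_+. \tag{3}
$$

Indeed, a point of that face is determined, from the root down, by $y_v(n1)$ for all but one of the free types at each node.

We next construct some vertices. For a set $I$ of types, put $y_I(n)=\sum_{v\in I}w_vy_v(n)$. Fix a sequence $a$. At each decision node $n$, let $n'$ be the child leading to $a$ if there is one, and $n1$ otherwise. Applying (2) to $I$ and to its complement gives

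$$
y_I(n')\le\varphi_n\{y_I(n)\},\qquad
\varphi_n(t)=\min\big[(1-\epsilon)t,\;q(n')-\epsilon\{q(n)-t\}\big]. \tag{4}
$$

The function $\varphi_n$ is concave, with slopes $1-\epsilon$ and $\epsilon$. It maps $[0,q(n)]$ onto $[0,q(n')]$.

For an ordering $\sigma$ of the types, let $I_k$ contain the first $k$ types and let $W_k$ be its weight. The *threshold assignment* $x^\sigma$ is defined recursively by equality in (4) for every $I_k$. At each node, the first types move to $n'$ with probability $1-\epsilon$, the last types do so with probability $\epsilon$, and at most one type is free. Hence $x^\sigma$ is a vertex of $\mathcal H$ by (3). If $\Phi_a$ is the composition of the functions $\varphi_n$ along the path to $a$, then

$$
y_{I_k}(a)\le\Phi_a(W_k)=x^\sigma_{I_k}(a)\qquad\text{for all }y\in\mathcal H. \tag{5}
$$

A *mixing matrix* is a row-stochastic matrix $P$ with $\sum_vw_vP_{vu}=w_u$. Replacing $G_{av}$ by $\sum_uP_{vu}G_{au}$ preserves $\overline G_a$. It also preserves (1) under a new assignment $y$ whenever

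$$
\sum_vw_vy_v(a)P_{vu}=w_ux_u(a)\qquad\text{for all }u. \tag{6}
$$

The next lemma is a form of the classical criterion for comparing experiments.

**Lemma 2 (Mixing).** *Let $x,y\in\mathcal H$, and order the types by nonincreasing $x_v(a)$. If $y_{I_k}(a)\ge x_{I_k}(a)$ for all $k<K$, some mixing matrix satisfies (6).*

**Lemma 3 (Optimal faces).** *Let $\mathcal A$ contain $m$ sequences. Suppose that $c_{a1},\ldots,c_{aK}$ are distinct for each $a\in\mathcal A$. Let $\Psi$ be the face of $\mathcal H$ maximizing $\sum_{a\in\mathcal A}\sum_vw_vc_{av}y_v(a)$. Its projection on the coordinates $y_v(a)$, $a\in\mathcal A$, has dimension at most $(m-1)(K-1)$.*

The proofs are in Sections S2 and S3. The paths to $m$ sequences branch at $m-1$ nodes. The proof of Lemma 3 charges at most $K-1$ dimensions to each of these nodes and none to any other node.

### 3.2 The reduction and its exact dimension

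**Theorem 1 (Reduction at any horizon).** *In each block, choose measurably a set $\mathcal A$ of $m\ge1$ target sequences. Every compatible model $(x,G)$ has a compatible replacement $(x^*,G^*)$ with the same $q$, the same laws $F_a$, and the same $\overline G_a$ for all $a\in\mathcal A$. Its target laws have the form $G^*_{av}=\sum_uP^a_{vu}G_{au}$ for mixing matrices $P^a$. In each block, any one applicable conclusion below can be required.*

*(a) $\dim(x^*)\le(m-1)(K-1)$. If $m=1$, then $x^*$ is a threshold assignment.*

*(b) If $\mathcal A$ contains every sequence, then $\dim(x^*)\le(m-2)(K-1)$ and $P^a$ does not depend on $a$.*

*(c) If $K=2$ or the outcome is binary, then $\dim(x^*)\le m-1$ and $G^*_{av}=\alpha G_{av}+(1-\alpha)\overline G_a$ for all $a\in\mathcal A$, with one $\alpha\in[0,1]$.*

*Proof.* For $a\notin\mathcal A$, set $G^*_{av}=F_a$, which satisfies (1) under every assignment. The case $K=1$ needs no further change.

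We use the following fact. If $\Pi$ is linear, $\Psi$ is a face of $\mathcal H$ and $z\in\Pi(\Psi)$, then

$$
\text{some }x^*\in\Psi\text{ has }\Pi x^*=z\text{ and }\dim(x^*)\le\dim\Pi(\Psi). \tag{7}
$$

To see this, take a vertex $x^*$ of $\{y\in\Psi:\Pi y=z\}$. The smallest face containing $x^*$ lies in $\Psi$, and $\Pi$ is injective on it because $x^*$ is in its relative interior.

(a) For each target $a$, order the types by nonincreasing $x_v(a)$, and let $I_{ak}$ contain the first $k$. If $m=1$, use the threshold assignment for this ordering and apply (5) and Lemma 2.

In general, let $y^\circ$ maximize $\sum_{a\in\mathcal A}\sum_{k<K}y_{I_{ak}}(a)$ over $y\in\mathcal H$ subject to

$$
y_{I_{ak}}(a)\ge x_{I_{ak}}(a),\qquad a\in\mathcal A,\ k<K. \tag{8}
$$

The program is feasible at $x$. Linear programming duality gives $\kappa_{ak}\ge0$ such that $y^\circ$ maximizes $\sum_{a,k}(1+\kappa_{ak})y_{I_{ak}}(a)$ over all of $\mathcal H$. The coefficient of $w_vy_v(a)$ in this objective is

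$$
c_{av}=\sum_{k<K:\,v\in I_{ak}}(1+\kappa_{ak}),
$$

which decreases strictly along the ordering for $a$. Lemma 3 and (7) give an $x^*$ with the same target coordinates as $y^\circ$ and with $\dim(x^*)\le(m-1)(K-1)$. It satisfies (8), so Lemma 2 supplies each $P^a$.

(b) Suppose two types are free at every node. Let $\tilde x$ and $\tilde G_a$ be their $w$-weighted averages. If their assignments differ, replace each $x_v$ in the pair by $\tilde x+(x_v-\tilde x)/\alpha$, with the smallest feasible $\alpha>0$. If their assignments agree, put $\alpha=0$ and move them apart, keeping their average and the equalities in (2), until an inequality binds.

In both cases, replace their outcome laws by $\alpha G_{av}+(1-\alpha)\tilde G_a$. The corresponding mixing matrix satisfies (6) for all $a$, because $\alpha x_v^*+(1-\alpha)\tilde x=x_v$.

Repeat until at most one type is free at every node, and multiply the matrices. If $b_n$ types are not free at $n$, then $\sum_nb_n\ge K-1$. There are $m-1$ decision nodes, so (3) gives

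$$
\dim(x^*)\le\sum_n\{K-1-\min(b_n,K-1)\}\le(m-2)(K-1).
$$

(c) Put $f_{av}=1\{v=1\}$ if $K=2$, and $f_{av}=G_{av}(\{1\})$ otherwise. With $\bar f_a=\sum_vw_vf_{av}$, both cases give $G_{av}-\overline G_a=(f_{av}-\bar f_a)\nu_a$ for a signed measure $\nu_a$. Define a linear map into $\mathbb R^m$ by

$$
\ell_a(y)=\sum_vw_vy_v(a)(f_{av}-\bar f_a).
$$

If $\ell(x)=0$, take $\alpha=0$ and any vertex $x^*$. Otherwise, take the smallest $\alpha>0$ with $\ell(x)/\alpha\in\ell(\mathcal H)$. This boundary point lies in a face of $\ell(\mathcal H)$ of dimension at most $m-1$, whose preimage is a face of $\mathcal H$. By (7), some $x^*$ has $\alpha\ell(x^*)=\ell(x)$ and $\dim(x^*)\le m-1$. In either case,

$$
\sum_vw_vx^*_v(a)G^*_{av}=q(a)\overline G_a+\alpha\ell_a(x^*)\nu_a=q(a)F_a.
$$

The requirements on $(x^*,P^a,\alpha)$ are semialgebraic in these variables and in $(w,x,f)$. A semialgebraic relation with nonempty fibres has a semialgebraic, hence Borel, selection (van den Dries, 1998, Chapter 6). Lemma 1 now joins the blocks. ∎

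For $T=K=2$, part (b) is Theorem 2 of Ohnishi (2026), including its common contraction factor. For $T=2$ and any $K$, it reduces both treatment arms to a common vertex. Parts (b) and (c) retain any bound on the largest difference in treatment effects between types, since the new effects are averages of the old ones. The matrices in part (a) may differ between sequences, so that part need not retain such a bound.

Simply fixing all target probabilities in (7) would give dimension $m(K-1)$. This is the familiar count of one randomization per constraint in decision processes (Ross, 1989). Part (a) removes $K-1$ further dimensions, and the next theorem shows that no more can be removed.

**Theorem 2 (The dimension is optimal).** *Let $m,K\ge2$, $0<\epsilon<1/2$ and $T\ge K+\lceil\log_2m\rceil$. There are an observed law without covariates, a coupling with one observed block of $K$ types for $j=1$, and $m$ target sequences with the following property. Suppose every compatible collection of target laws of $Y(1,a)$ is attained by a compatible model with assignment in $\mathcal H'\subseteq\mathcal H$. Then a coordinate projection of $\mathcal H'$ contains a nonempty open subset of $\mathbb R^{(m-1)(K-1)}$. In particular, faces of smaller dimension do not suffice.*

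The proof is in Section S4. It covers all replacements, whether or not they use mixing matrices. Endpoints already fail for a mean contrast with three periods and binary outcomes.

**Example 1 (An interior population optimum).** Take $T=3$, $\epsilon=1/4$, $w=(1/10,9/10)$ and $q(n)=2^{-|n|}$. Let $F_{11}$ and $F_{00}$ be Bernoulli with means $9/10$ and $1/10$. Type 1 has share at most $3/20$ at each decision node, so all its treatment probabilities may vary freely in $[1/4,3/4]$.

Put $\rho_a=\max_vx_v(a)/q(a)$. By (1), the less frequent outcome under $F_a$ has population probability at least $1/(10\rho_a)$. Allocating it entirely to a maximizing type attains this value. The largest contrast between the two sequences at a fixed assignment is therefore

$$
1-\frac1{10}\left(\frac1{\rho_{11}}+\frac1{\rho_{00}}\right).
$$

Let $h$ be the probability of $Z_2=1$ for type 1. Its two ratios $x_1(a)/q(a)$ are at least $1/4$, and at most $3h$ and $3(1-h)$. The ratios of type 2 are thus at most $13/12$.

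If type 2 attains either maximum, the sum of reciprocals is at least $12/13+4/9>4/3$. Otherwise it is at least $1/(3h)+1/\{3(1-h)\}\ge4/3$. The sharp upper bound is $13/15$, and it is attained only with $h=1/2$.

### 3.3 Computing regime bounds

Fix a block and the sequence $a$ prescribed by a regime. For an ordering $\sigma$, put $\tau_k=\Phi_a(W_k)/q(a)$, with $W_0=\tau_0=0$, and define

$$
B^+=\max_\sigma\sum_{k=1}^K\frac{W_k-W_{k-1}}{\tau_k-\tau_{k-1}}\int_{\tau_{k-1}}^{\tau_k}F_a^{-1}(s)\,ds. \tag{9}
$$

Define $B^-$ by replacing the maximum with a minimum and $F_a^{-1}(s)$ with $F_a^{-1}(1-s)$.

**Corollary 1 (Sharp regime means).** *Suppose blocks are observed and $\mathbb E|Y|<\infty$. If $d$ starts with treatment $j=j(X)$, the identified set for $\mathbb E\{Y(d)\}$ is the closed interval with endpoints*

$$
\mathbb E\sum_r\Pr(R_j=r\mid X)\,B^\pm_{j,r}(X).
$$

The proof is in Section S5. Each summand in (9) depends only on $I_{k-1}$ and the next type. Dynamic programming over subsets therefore needs $K2^{K-1}$ evaluations, each using the $T-1$ nodes on the path to $a$. With two types, there are two candidates at every horizon.

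For example, take $w=(1/2,1/2)$, $\epsilon=1/4$, $q(n)=2^{-|n|}$ and outcomes uniform on $[0,1]$. Then $\tau_1=1-2^{-T}$, and the sharp interval is $[1/4+2^{-T-1},\,3/4-2^{-T-1}]$. At $T=2$, this is the interval $[3/8,5/8]$ found by Ohnishi (2026).

When blocks are latent, $q$ must also be optimized. For binary outcomes, the argument for Theorem 1(c) covers the whole search. Given $(X,Z_1=j)$, let $\mathcal H_j$ be the polytope of assignments for all profiles of positive score that satisfy (2) and reproduce the observed law of treatments and responses.

**Proposition 1 (Latent blocks).** *Suppose outcomes are binary, and fix finitely many regimes. Given $(X,Z_1=j)$, let $N$ count the complete treatment and response histories of positive probability that follow at least one regime. Every compatible model has a compatible replacement with the same regime outcome laws whose assignment lies on a face of $\mathcal H_j$ of dimension at most $(N-1)_+$.*

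The proof is in Section S6. With binary responses, $N\le m2^{T-1}$ for $m$ regimes, although there can be $2^{2^T-2}$ profiles.

### 3.4 Restrictions that link response cells

We return to $T=2$ with a binary response and finitely many covariate values. There are $M$ cells $c=(X,j,s)$, each assumed to contain both types, now labelled 0 and 1. Let $\delta_c\in\mathbb R^2$ contain the differences between the means of $G_{a1}$ and $G_{a0}$ for $a=0,1$. Write $\beta\circ\delta=(\beta_c\delta_c)_c$.

A restriction requires $\delta\in\mathcal C$ for a nonempty closed set $\mathcal C\subseteq(\mathbb R^2)^M$. We say that $\mathcal C$ *permits $k$ endpoints* if the following holds for every such coupling and every observed law with bounded outcomes. Each compatible model obeying $\mathcal C$ has a compatible replacement obeying $\mathcal C$, with the same population law of each $Y(j,a)$ and an endpoint assignment in at least $k$ cells.

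If $\mathcal C$ is a linear subspace, there is a finest partition of the cells over which it is a product of subspaces. We call the parts its *components*.

**Theorem 3 (Linked restrictions).**

*(a) $\mathcal C$ permits $k$ endpoints if and only if, for every $\delta\in\mathcal C$ and $\alpha\in(0,1]^M$, some $\beta\in\prod_c[\alpha_c,1]$ has $\beta\circ\delta\in\mathcal C$ and $\beta_c=\alpha_c$ in at least $k$ cells.*

*(b) $\mathcal C$ permits endpoints in all cells if and only if $\beta\circ\mathcal C\subseteq\mathcal C$ for every $\beta\in[0,1]^M$.*

*(c) If $\mathcal C$ is a linear subspace, the largest permitted $k$ equals its number of components.*

The proof is in Section S7. Requiring equal gaps in several cells thus leaves only one guaranteed endpoint among them. The failure also affects mean bounds.

**Example 2 (Equal gaps).** Let $S_1(0)$ and $S_1(1)$ be independent Bernoulli variables with means $1/2$ and $4/5$. Take $\epsilon=1/4$ and observed treatment probabilities $1/2$. Require the binary outcome $Y(1,1)$ to have a common gap $g$ in the two cells with $j=1$.

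Give types 1 and 0 the means $1$ and $1/3$. Treat type 1 with probability $1/4$ in the larger cell and $2/5$ in the smaller cell. The observed means are $1/2$ and $3/5$, and $\mathbb E\{Y(1,1)\}=2/3$.

Under an endpoint assignment, a cell with observed mean $\mu$ has population mean $\mu\pm|g|/4$. The plus sign requires $\mu+3|g|/4\le1$. Two plus signs give $|g|\le8/15$ and an overall mean of at most $49/75$. The other sign patterns give at most $31/50$. An endpoint search therefore misses the compatible value $2/3$.

## 4 Discussion

Within a response block, the dimension of the assignment search is governed by the numbers of types and regimes, however long the treatment history. Several questions remain. Theorem 2 concerns whole outcome laws, and we do not know whether one mean contrast with continuous outcomes can require $K-1$ dimensions for every $K$. We do not claim that the bound in Theorem 1(b) is optimal. Lemma 3 uses binary decisions, so treatments with more levels need another argument. Inference for (9) must also account for changes in the optimal ordering and for the kinks of $\Phi_a$.

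# Supplementary material

## S1 Proof of Lemma 1

We follow the two-period completion of Ohnishi (2026). Draw $X$, then $U$ from the coupling, and then the potential outcomes independently from their chosen laws. Draw $Z_1$ from its observed law given $X$ alone. Draw the later treatments successively with probabilities $y_v(n1)/y_v(n)$, where $y$ is the assignment chosen in block $(Z_1,R_{Z_1})$.

Assumptions 1–4 hold by construction. Given $(X,Z_1=j,R_j)$, the later treatments and outcome have the original joint law $q(a)F_a$. The recorded responses are functions of $R_j$ and the treatments, so the observed law is unchanged. ∎

## S2 Proof of Lemma 2

For real $\theta$, the set $I=\{v:x_v(a)>\theta\}$ is an initial segment of the ordering. Hence

$$
\sum_vw_v\{x_v(a)-\theta\}_+\le\sum_{v\in I}w_v\{y_v(a)-\theta\}\le\sum_vw_v\{y_v(a)-\theta\}_+.
$$

Both arrays have $w$-mean $q(a)$. We use the following theorem (Blackwell, 1953; Strassen, 1965). If integrable real variables $\xi,\zeta$ have equal means and $\mathbb E(\xi-\theta)_+\le\mathbb E(\zeta-\theta)_+$ for all $\theta$, they admit a coupling with $\mathbb E(\zeta\mid\xi)=\xi$.

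Apply it to $\xi=x_V(a)$ and $\zeta=y_{V^*}(a)$, where $V$ and $V^*$ each have law $w$. Given the coupled values, draw the two labels independently from the laws of $V$ given $\xi$ and $V^*$ given $\zeta$. Then $\mathbb E\{y_{V^*}(a)\mid V\}=x_V(a)$. The mixing matrix $P_{vu}=\Pr(V=u\mid V^*=v)$ therefore satisfies (6). ∎

## S3 Proof of Lemma 3

We find a large space of perturbations of $c$ under which every point of $\Psi$ remains optimal.

**Optimality conditions.** Given (2), the remaining constraints defining $\mathcal H$ are $\sum_vw_vy_v(n1)=q(n1)$. By duality, there are multipliers $\lambda_n$ such that every point of $\Psi$ maximizes

$$
\sum_vw_v\Big\{\sum_{a\in\mathcal A}c_{av}y_v(a)-\sum_n\lambda_ny_v(n1)\Big\} \tag{S1}
$$

subject only to (2). This problem separates by type. At a sequence $a$, put $J_v(a)=c_{av}$ if $a\in\mathcal A$, and $J_v(a)=0$ otherwise. At decision nodes, put

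$$
D_v(n)=J_v(n1)-J_v(n0)-\lambda_n,\qquad
J_v(n)=J_v(n0)+\max_{\epsilon\le h\le1-\epsilon}hD_v(n).
$$

Every node is reached with positive probability. Thus $y$ maximizes (S1) exactly when $y_v(n1)/y_v(n)$ equals $1-\epsilon$ wherever $D_v(n)>0$, and equals $\epsilon$ wherever $D_v(n)<0$. The maximizers depend only on these signs. Also, $J_v(n)$ is strictly increasing in each of $J_v(n0)$ and $J_v(n1)$.

**Perturbations.** For $\dot c\in\mathbb R^{mK}$, define $\dot J$ at the sequences as above, with $\dot c$ in place of $c$. Let $\mathcal Z_n=\{v:D_v(n)=0\}$. If it is nonempty, fix $v_n\in\mathcal Z_n$ and put $\dot\lambda_n=\dot J_{v_n}(n1)-\dot J_{v_n}(n0)$. Otherwise put $\dot\lambda_n=0$. Continue recursively with

$$
\dot D_v(n)=\dot J_v(n1)-\dot J_v(n0)-\dot\lambda_n,\qquad
\dot J_v(n)=\dot J_v(n0)+s_v(n)\dot D_v(n),
$$

where $s_v(n)=1-\epsilon$ if $D_v(n)>0$, and $s_v(n)=\epsilon$ otherwise. All dotted quantities are linear in $\dot c$. We seek to ensure at every node that

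$$
\dot D_v(n)=0\quad\text{for }v\in\mathcal Z_n, \tag{S2}
$$

$$
\dot J_u(n)=\dot J_v(n)\quad\text{whenever }J_u(n)=J_v(n). \tag{S3}
$$

At the sequences only (S3) applies. It holds at targets because the coefficients are distinct, and elsewhere because $\dot J=0$.

**Counting equations.** Work toward the root, and suppose that the equations imposed so far ensure (S3) at both children of $n$. Call two types *twins* if their values of $J$ agree at both children. Twins have the same $D$, $J$, $\dot D$ and $\dot J$ at $n$.

Suppose first that one child leads to no target. Its value of $J$ is the same for all types. By strict monotonicity in the other child's value, types with equal $J(n)$ are twins, and so are any two members of $\mathcal Z_n$. Conditions (S2) and (S3) hold without a new equation.

Suppose next that both children lead to targets, and let $g$ count the distinct values of $J_v(n)$. Condition (S3) imposes at most $K-g$ equations. A type in $\mathcal Z_n$ has $J_v(n0)=J_v(n)$ and $J_v(n1)=J_v(n)+\lambda_n$. Members of $\mathcal Z_n$ with equal $J(n)$ are therefore twins, so $\mathcal Z_n$ contains at most $g$ classes of twins. The class of $v_n$ already satisfies (S2), leaving at most $g-1$ equations. The total at this node is at most $K-1$.

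Exactly $m-1$ nodes are of the second kind. Hence (S2) and (S3) hold throughout the tree on a subspace $\mathcal N\subseteq\mathbb R^{mK}$ of codimension at most $(m-1)(K-1)$.

**Conclusion.** Take $\dot c\in\mathcal N$. For sufficiently small $|t|$, backward induction shows that $(c+t\dot c,\lambda+t\dot\lambda)$ produces the values $J+t\dot J$ and $D+t\dot D$. Nonzero signs are unchanged by continuity, and zeros are unchanged by (S2).

Every point of $\Psi$ thus maximizes the perturbed version of (S1). The multiplier terms are constant on $\mathcal H$, so $\sum_{a,v}w_v\dot c_{av}y_v(a)$ is constant on $\Psi$. The directions of the projected face are therefore orthogonal to $\mathcal N$ in the $w$-weighted inner product, which gives the bound. ∎

## S4 Proof of Theorem 2

**Construction.** Choose nodes $b_1,\ldots,b_m$ of length at most $\lceil\log_2m\rceil$ such that every sequence extends exactly one of them. Put $\beta_i=2^{-|b_i|}$. Let the target $a_i$ be $b_i$ followed by ones. The *segment* from $b_i$ to $a_i$ contains at least $K-1$ decisions.

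Define an assignment $x^\circ$ as follows. At the $k$th decision of each segment, type $v$ is treated with probability $1-\epsilon$ if $v\le k$, and with probability $\epsilon$ otherwise. All other decisions use probability $1/2$. Then $x^\circ_v(a_i)$ is proportional to $\{\epsilon/(1-\epsilon)\}^{v-1}$ and decreases strictly in $v$.

Let $S_1(0)=v$ have probability $w_v\propto\eta^v$, and let all other potential responses be constant. Set $q=\sum_vw_vx_v^\circ$ and make every $F_a$ uniform on $[0,1]$. Randomize $Z_1$ and complete the arm $j=0$ in any way satisfying the assumptions.

Say that $y\in\mathcal H$ *dominates* $x$ if, for each target, some mixing matrix satisfies (6).

**Step 1. For small $\eta$, every $y$ dominating $x^\circ$ has $y_v(a_i)$ strictly decreasing in $v$.** By compactness, it suffices to take a limit $\hat y$ of such assignments along $\eta\to0$ and show that $\hat y_v(a_i)=x_v^\circ(a_i)$.

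At the $k$th decision node $n$ of a segment, the slacks $(1-\epsilon)y_v(n)-y_v(n1)$ are nonnegative. Their weighted sum equals that for $x^\circ$, which is at most $\sum_{u>k}w_u$. The slack of each type $v\le k$ therefore tends to zero. So $\hat y_v$ uses probability $1-\epsilon$ at all decisions $k\ge v$, and at least $\epsilon$ at the others. It follows that

$$
\hat y_v(a_i)/\hat y_v(b_i)\ge x_v^\circ(a_i)/\beta_i. \tag{S4}
$$

Domination and Jensen's inequality give, for every $\theta$,

$$
\sum_uw_u\min\{y_u(a_i),\theta\}\le\sum_uw_u\min\{x_u^\circ(a_i),\theta\}.
$$

Suppose the desired equality holds for all types $u<v$. Choose $\theta>x_v^\circ(a_i)$, with $\theta<x_{v-1}^\circ(a_i)$ if $v>1$. The terms with $u<v$ eventually cancel. Dividing by $w_v$ and taking the limit gives $\hat y_v(a_i)\le x_v^\circ(a_i)$.

By (S4), $\hat y_v(b_i)\le\beta_i$ for all $i$. Both sides sum to one over $i$, so they are equal. Then (S4) gives $\hat y_v(a_i)=x_v^\circ(a_i)$, completing the induction. Fix a sufficiently small $\eta$.

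**Step 2. A family of assignments.** Consider matrices $\xi$ near $\xi^\circ_{vi}=\beta_i$ with

$$
\sum_i\xi_{vi}=1,\qquad\sum_vw_v\xi_{vi}=\beta_i.
$$

Their entries with $v<K$ and $i<m$ range over an open set in $\mathbb R^{(m-1)(K-1)}$. Set $x_v^\xi(b_i)=\xi_{vi}$, and define $x^\xi$ at earlier nodes by summation. Along each segment, impose equality in (4) for $I_k=\{1,\ldots,k\}$. Use probability $1/2$ at the remaining decisions.

Then $x^\xi\in\mathcal H$ depends continuously on $\xi$ and equals $x^\circ$ at $\xi^\circ$. Domination is a closed relation on a compact set. After shrinking the neighbourhood, Step 1 therefore implies that every $y$ dominating $x^\xi$ has decreasing target probabilities.

For such a $y$, summing (6) over $u\le k$ gives

$$
x^\xi_{I_k}(a_i)=\sum_vw_vf_vy_v(a_i),\qquad 0\le f_v\le1,\qquad\sum_vw_vf_v=W_k.
$$

Since $y_v(a_i)$ decreases in $v$, this is at most $y_{I_k}(a_i)$. Let $\Xi_i$ be the composition of the functions $\varphi_n$ along segment $i$. By (4),

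$$
\Xi_i\{x^\xi_{I_k}(b_i)\}=x^\xi_{I_k}(a_i)\le y_{I_k}(a_i)\le\Xi_i\{y_{I_k}(b_i)\}.
$$

As $\Xi_i$ is strictly increasing, $y_{I_k}(b_i)\ge x^\xi_{I_k}(b_i)$. Both sides sum to $W_k$ over $i$, so equality holds for all $i$ and $k$. Hence $y_v(b_i)=\xi_{vi}$.

**Step 3. Preserving the laws forces domination.** For each target $a$, divide $[0,1]$ into intervals $A_{au}$ of lengths $w_ux_u^\xi(a)/q(a)$, and let $G_{au}$ be uniform on $A_{au}$. Use $G_{au}=F_a$ for the other sequences. This model is compatible and has $\overline G_a(A_{au})=w_u$.

If $(y,G')$ has the same observed and target laws, then $P_{vu}=G'_{av}(A_{au})$ is a mixing matrix satisfying (6). So $y$ dominates $x^\xi$, and Step 2 gives $y_v(b_i)=\xi_{vi}$. The set $\mathcal H'$ must contain such a point for every $\xi$ in the neighbourhood. Finitely many faces of smaller dimension cannot do so. ∎

## S5 Proof of Corollary 1

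Positivity gives $\mathbb E|Y(d)|\le\epsilon^{-T}\mathbb E|Y|$. By Theorem 1(a), only threshold assignments need be considered. Fix one, and label the types in its order. Type $k$ has share $t_k=\tau_k-\tau_{k-1}$ in $F_a$. The ratios $r_k=w_k/t_k$ are nondecreasing because $\Phi_a$ is concave.

Let $\mu_k$ be the component means, and put $A_k=\sum_{i\le k}t_i\mu_i$. The population block mean is

$$
\sum_kw_k\mu_k=r_KA_K-\sum_{k<K}(r_{k+1}-r_k)A_k.
$$

Here $A_K$ is the mean of $F_a$. Each $A_k$ is the first moment of a submeasure of $F_a$ with mass $\tau_k$, so

$$
\int_0^{\tau_k}F_a^{-1}(s)\,ds\le A_k\le\int_0^{\tau_k}F_a^{-1}(1-s)\,ds.
$$

Allocating consecutive quantile intervals to the types attains all the lower limits together. Allocating them from the top attains all the upper limits. This gives $B^+$ and $B^-$.

Conditional quantiles and a first optimizing ordering are measurable, so Lemma 1 gives models attaining both integrated endpoints. In either model, replacing $G_{av}$ by $tG_{av}+(1-t)F_a$ for $t\in[0,1]$ preserves (1). The two resulting paths have the same regime mean at $t=0$, so they attain every intermediate value. ∎

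## S6 Proof of Proposition 1

For a history $\omega=(a,s)$, let $\mathcal U_\omega$ contain the profiles that produce responses $s$ under $(j,a)$. Put $f_{au}=\mathbb E\{Y(j,a)\mid X,U=u\}$, and let $\bar f_\omega$ be its $e_u$-weighted average over $\mathcal U_\omega$. For the $N$ target histories, define

$$
\ell_\omega(y)=\sum_{u\in\mathcal U_\omega}e_uy_u(a)(f_{au}-\bar f_\omega).
$$

The argument for Theorem 1(c), applied to $\mathcal H_j$, gives $\alpha\in[0,1]$ and $x^*$ on a face of dimension at most $(N-1)_+$ with $\alpha\ell(x^*)=\ell(x)$.

On each target history, put $f^*_{au}=\alpha f_{au}+(1-\alpha)\bar f_\omega$. This preserves $\bar f_\omega$ and hence the regime outcome laws. It also preserves the observed success probability, because, conditionally on $(X,Z_1=j)$,

$$
\sum_{u\in\mathcal U_\omega}e_ux_u^*(a)f^*_{au}
=\Pr(\omega)\bar f_\omega+\alpha\ell_\omega(x^*)
=\sum_{u\in\mathcal U_\omega}e_ux_u(a)f_{au}.
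$$

On every other history, give all profiles the observed outcome mean. The measurable selection in Theorem 1 and the construction in Section S1 complete the model. ∎

## S7 Proof of Theorem 3

Write $h_c$ for the treatment probability of type 1 in cell $c$, and $q_c$ for the observed treatment probability.

**Sufficiency in (a).** Since $\mathcal C$ is closed, passing to subsequences extends the stated condition to $\alpha\in[0,1]^M$. Given a model, put $\alpha_c=0$ if $h_c=q_c$. Otherwise put $\alpha_c=(h_c-q_c)/(h_c^\dagger-q_c)$, where $h_c^\dagger$ is the endpoint on the same side of $q_c$ as $h_c$. Take $\beta$ from the condition and set

$$
G^*_{av}=\beta_cG_{av}+(1-\beta_c)\overline G_a,\qquad
h_c^*=q_c+(h_c-q_c)/\beta_c,
$$

using any endpoint if $\beta_c=0$. The assignment is feasible, and it is an endpoint wherever $\beta_c=\alpha_c$. The calculation in Theorem 1(c) shows that the observed and population laws are preserved. The new gaps are $\beta\circ\delta\in\mathcal C$.

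**Necessity in (a).** Fix $\delta\in\mathcal C$ and $\alpha\in(0,1]^M$. Let the two potential responses be independent Bernoulli variables with mean $w$, where $0<w/(1-w)<\min_c\alpha_c$. Set $q_c=1/2$, so that $h_c$ has feasible interval $[\epsilon,1-\epsilon]$. Choose $h_c=1/2+\alpha_c(1/2-\epsilon)$.

Choose component laws with mean gaps $\delta$ and finite supports that are pairwise disjoint across all cells and types. Symmetric two-point laws with suitable radii suffice. By (1), any compatible component law is supported where its cell's $F_a$ is. Preserving the population laws therefore preserves each cell law $\overline G_a$.

In each cell,

$$
F_a-\overline G_a=(-1)^{1-a}\,2w(h_c-1/2)(G_{a1}-G_{a0})\ne0.
$$

Any replacement must then satisfy

$$
G^*_{a1}-G^*_{a0}=\beta_c(G_{a1}-G_{a0}),\qquad
\beta_c=\frac{h_c-1/2}{h_c^*-1/2}.
$$

Its gaps are $\beta\circ\delta$. Feasibility gives $|\beta_c|\ge\alpha_c$, with equality exactly at an endpoint. Moreover,

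$$
G^*_{a1}=\{w+(1-w)\beta_c\}G_{a1}+(1-w)(1-\beta_c)G_{a0}.
$$

Disjoint supports force $-w/(1-w)\le\beta_c\le1$. By the choice of $w$, we get $\alpha_c\le\beta_c\le1$, and the endpoint cells are exactly those with $\beta_c=\alpha_c$. This proves (a). Part (b) is the case $k=M$, together with closedness.

**Part (c).** On each component, let $\beta$ be constant and equal to the largest $\alpha_c$ there. By (a), one endpoint per component is permitted.

For the converse, we may treat each component separately and assume that $\mathcal C$ has a single component with at least two cells. We construct $\delta\in\mathcal C$ such that

$$
\gamma\ge0,\quad\gamma_1=0,\quad\gamma\circ\delta\in\mathcal C\quad\Longrightarrow\quad\gamma=0. \tag{S5}
$$

For scalar gaps, this reflects the classical connection between matroid connectivity and bounded regions (Greene and Zaslavsky, 1983). We give a direct proof for vector gaps.

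Let the columns of $E$ form a basis of $\mathcal C$, and let $E_c$ contain the two rows for cell $c$. For positive definite $2\times2$ matrices $\Omega_c$, put

$$
\Sigma=\Big(\sum_cE_c^\top\Omega_cE_c\Big)^{-1},\qquad
\Gamma_{bc}=E_b\Sigma E_c^\top.
$$

The entries of $\Gamma$ are rational in $\Omega$. Thus all matrices $\Gamma_{bc}$ that do not vanish identically are simultaneously nonzero at some $\Omega$. Write $b\sim c$ if $b=c$ or $\Gamma_{bc}$ does not vanish identically.

This relation is symmetric. To prove transitivity, suppose $b\sim c\sim d$ for distinct cells, and work at such an $\Omega$. The derivative of $\Gamma_{bd}$ with respect to $\Omega_c$ in a symmetric direction $Q$ is $-\Gamma_{bc}Q\Gamma_{cd}$. Take a nonzero row $u^\top$ of $\Gamma_{bc}$, a nonzero column $v$ of $\Gamma_{cd}$, and $Q=uv^\top+vu^\top$. Then $u^\top Qv>0$, so the derivative is nonzero and $b\sim d$.

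When every $\Omega_c$ is the identity, $\Gamma$ is the orthogonal projection onto $\mathcal C$. It is block diagonal over the equivalence classes, so $\mathcal C$ is a product over them. Hence there is only one class. We can therefore choose $\Omega$ and $z\in\mathbb R^2$ such that $\delta=E\Sigma E_1^\top z$ has $\delta_c=\Gamma_{c1}z\ne0$ for every $c\ne1$.

If $\gamma$ satisfies the hypotheses of (S5), write $\gamma\circ\delta=E\zeta$. Then

$$
\sum_c\gamma_c\delta_c^\top\Omega_c\delta_c=\zeta^\top E_1^\top z=\gamma_1\delta_1^\top z=0,
$$

so $\gamma=0$. This proves (S5).

Finally, take $\alpha_1=1$ and $\alpha_c=1/2$ for $c\ne1$. For any $\beta$ allowed in (a), applying (S5) to $\gamma=1-\beta$ gives $\beta_c=1$ in every cell. Only cell 1 has $\beta_c=\alpha_c$, so a second endpoint in the component cannot be guaranteed. ∎
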